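# A short proof of the limit theorem for Asymmetric REINFORCE

Claude

*Autonomous unpublished manuscript*

### Monotone quantities on both sides of the critical baseline

**Abstract.** Asymmetric REINFORCE (AsymRE) trains a policy on samples from a fixed behavior policy, weighting each sample by its reward minus a baseline $V$. Arnal et al. (2025) described its limit for tabular softmax policies and found a phase transition when $V$ reaches the value $V^\mu$ of the behavior policy. We give a short, self-contained proof of their whole theorem that works directly on the iterates. Below $V^\mu$, each update lowers a cross-entropy. Above $V^\mu$, each probability is the product of two bounded monotone sequences. The supports are nested because membership is decided by the sign of a sum that decreases with $V$. The proof covers every learning rate when $V\ge V^\mu$. When $V<V^\mu$, it covers four times the original range of learning rates, and this factor is optimal.

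## 1 Introduction

Reinforcement learning for language models often uses samples produced by an older policy. Running REINFORCE (Williams, 1992) on such samples without importance weights amounts to gradient ascent on

$$J(\pi)=\mathbb E_{y\sim\mu}\big[(r(y)-V)\log\pi(y)\big],$$

where $\mu$ generates the data, $r$ is the reward and $V$ is a baseline. The main theorem of Arnal et al. (2025) shows how $V$ determines where this ascent ends. A baseline below the mean reward of $\mu$ gives an explicit limit, whose support shrinks as $V$ grows. A baseline above it gives a limit that can depend on the initialization.

The original proof first studies a gradient flow. It shows that a quadratic potential increases, locates the possible limits, and eliminates the wrong supports by contradiction. It then transfers the conclusions to discrete time. Our proof needs neither the flow nor a classification of stationary points. It rests on three observations.

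- **Low baseline.** An update is a gradient step on the cross-entropy with respect to the claimed limit, followed by a move that cannot increase this cross-entropy.
- **Supports.** With $a_y=\mu(y)(r(y)-V)$, an arm $y$ survives a low baseline exactly when $\sum_z\min(a_y,a_z)>0$. Every term of this sum decreases with $V$.
- **High baseline.** The largest coordinate $m_t$ of a shifted gradient never decreases, and the ratios $\pi_t(y)/m_t$ never increase. This gives convergence, and the same inequality identifies the arms that can survive.

The most advanced tool used is Taylor's formula.

## 2 Related works

**Analyses of AsymRE.** The theorem is due to Arnal et al. (2025), and we keep their one-line argument for $V=V^\mu$. We know of no other proof of the full statement. For positive rewards and zero baseline, Wang et al. (2026) interpret the update as descent on a Kullback–Leibler (KL) divergence to the reward-weighted behavior policy. Their learning-rate condition has the same constant $4$ as ours. Negative weights, which cause both the loss of support and the phase transition, lie outside their setting. Cao et al. (2026) give statistical guarantees for a KL-regularized variant.

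**Unbounded convex objectives.** When $V<V^\mu$, the function $-J$ is convex in the logits but may be unbounded below. Hirai and Sakabe (2024) show that gradient descent on a smooth function of this kind drives the gradient to the minimum-norm point of the closure of its range. Sakabe (2026, Corollary 3.5) obtains rates through mirror descent. Together with the formula for projection onto the simplex, also called sparsemax (Martins and Astudillo, 2016), these results give the low-baseline limit for learning rates $\eta\le 2/(V^\mu-V)$.

This is the closest earlier work to our low-baseline argument. Up to scale and an additive constant, our cross-entropy is Sakabe's dual divergence, and the monotonicity we use is an instance of his Proposition 2.5(d). Here it can be read off a formula, so no duality or mirror descent theory is needed. Our support criterion is a rearrangement of the usual support test for sparsemax.

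**Replicator dynamics and multiplicative weights.** Cross-entropy with respect to an equilibrium is a classical Lyapunov function in evolutionary games (Hofbauer et al., 1979). Losert and Akin (1983) prove convergence of every orbit of the selection equation with a symmetric fitness matrix. Their result covers the AsymRE flow, but their discrete map differs from the exponential update studied here. Proofs of this type usually establish convergence to a set of equilibria and then use a second argument to obtain a single limit (see, e.g., Panageas and Piliouras, 2014). Our monotone ratio replaces both steps, and we have not seen it elsewhere. Cycles and chaos for multiplicative weights with large steps are well known (Palaiopanos et al., 2017; Chotibut et al., 2018), and the example in Section 5 is of that kind.

## 3 Setting

Fix a finite set $Y$ of arms, rewards $r:Y\to\mathbb R$, a baseline $V\in\mathbb R$, and a distribution $\mu$ that is positive on every arm. Logits $l\in\mathbb R^Y$ define the policy $\pi(y)=e^{l(y)}/\sum_z e^{l(z)}$. We write $V^\mu=\sum_y\mu(y)r(y)$ and

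$$a_y=\mu(y)(r(y)-V),\qquad a_*=\max_y a_y,\qquad b=\sum_y a_y=V^\mu-V.$$

Throughout, $x^+=\max(x,0)$, the norm is Euclidean, $\mathbf 1$ is the all-ones vector, and $\delta_y$ is the point mass at $y$.

## 4 Asymmetric REINFORCE

Since $\nabla_l\log\pi(y)=\delta_y-\pi$, the gradient of $J$ in the logits is $a-b\pi$.

**Definition 1 (Expected AsymRE).** From initial logits $l_0\in\mathbb R^Y$ and with learning rate $\eta>0$, the algorithm iterates

$$l_{t+1}=l_t+\eta\,(a-b\pi_t),\tag{1}$$

where $\pi_t$ is the policy defined by $l_t$. In particular, every $\pi_t$ has full support.

**Intuition.** The sign of $b$ sets the direction of the feedback. For $b>0$, an arm that gains probability receives a smaller update, so the policy moves towards a balance that can be written down in advance. For $b<0$, an arm that gains probability receives a larger update. We then follow the largest update, which can only grow, and we do not need to know the limit beforehand.

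**The limit theorem.** The following is Theorem 1 of Arnal et al. (2025), with the learning rate made explicit.

**Theorem 1.** *Let $\eta>0$ satisfy $\eta(V^\mu-V)<4$, which is automatic when $V\ge V^\mu$. For every $l_0$, the policies $\pi_t$ converge to a distribution $\pi^*_{\mu,V}$.*

1. *If $V<V^\mu$, exactly one $\tau\in\mathbb R$ satisfies $\sum_y(a_y-\tau)^+=V^\mu-V$, and*
$$\pi^*_{\mu,V}(y)=\frac{(a_y-\tau)^+}{V^\mu-V}.$$

2. *If $V=V^\mu$, the limit is $\pi_0$ conditioned on $\arg\max_y a_y$. It therefore has this set as its support and preserves the ratios $\pi_0(y)/\pi_0(z)$ on it.*

3. *If $V>V^\mu$, the arms that receive positive limit mass for some initialization are exactly those of*
$$S=\Big\{y:\ \min_z\,(a_y-a_z)+V-V^\mu>0\Big\}.$$
*For $y\in S$, the limit is $\delta_y$ whenever $\pi_0(y)$ is close enough to $1$.*

*Moreover, $\operatorname{supp}\pi^*_{\mu,V_1}\subseteq\operatorname{supp}\pi^*_{\mu,V_2}$ for $V_2\le V_1\le V^\mu$.*

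Appendix A contains the complete proof.

**Comparison to the original.** The original statement leaves the range of $\eta$ implicit, and its proof assumes $\eta b<1$ when $b>0$. Section 5 shows that some restriction is necessary.

The original passage from the flow to the iterates cites a result of convex optimization when $b>0$ and argues by analogy when $b<0$. This passage is delicate, since $J$ need not have a maximizer in the first case and is not concave in the second. Working with (1) throughout removes it. The support criterion also removes the perturbation argument that was used to show that $\tau$ is monotone in $V$.

## 5 A bandit example

The constant $4$ cannot be increased. Take two arms with $\mu=(1/3,2/3)$, $r=(2,1)$ and $V=0$, so that $a_1=a_2$ and $b=4/3$. The difference $x_t=l_t(1)-l_t(2)$ satisfies

$$x_{t+1}=x_t-\eta b\tanh(x_t/2).$$

If $\eta b>4$, the function $\eta b\tanh(x/2)-2x$ is positive for small $x>0$ and negative for large $x$. It therefore has a root $x>0$. Started there, the iterates alternate between $x$ and $-x$, and the policy does not converge.

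## 6 Conclusion

Each side of the phase transition follows from a single one-step inequality: (3) below the critical baseline and (7) above it. The nesting of the supports follows from the sign test (4).

**Limitations.** Like the original theorem, our result concerns expected updates and tabular policies. We do not revisit the policy improvement theorem of Arnal et al. or their remarks on convergence speed, which are separate from the statement proved here.

## Appendix A: Proof of Theorem 1

### A.1 Case $V=V^\mu$

Here $b=0$, so (1) gives $\pi_t(y)\propto\pi_0(y)e^{-\eta t(a_*-a_y)}$. The exponential equals $1$ if $a_y=a_*$ and tends to $0$ otherwise. This proves item 2.

### A.2 Case $V<V^\mu$

The function $G(x)=\sum_z(a_z-x)^+$ decreases continuously and strictly from $+\infty$ to $0$ on $(-\infty,a_*]$, and vanishes afterwards. As $b>0$, the equation $G(\tau)=b$ has a unique solution. Hence $p(y)=(a_y-\tau)^+/b$ is a probability distribution.

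**Convergence.** Consider the cross-entropy

$$L(l)=-\sum_y p(y)\log\pi(y)=\log\sum_y e^{l(y)}-\langle p,l\rangle\ \ge 0.$$

Its gradient is $\pi-p$. Its Hessian satisfies, for every $v\in\mathbb R^Y$,

$$v^\top\nabla^2L(l)\,v=\operatorname{Var}_\pi(v)\le\tfrac14(\max v-\min v)^2\le\tfrac12\|v\|^2.\tag{2}$$

The first inequality (Popoviciu's) holds because the variance is at most the mean squared distance to the midpoint of the range of $v$.

Put $s_y=(\tau-a_y)^+$. Then $a=bp-s+\tau\mathbf 1$, and (1) becomes

$$l_{t+1}=l_t-\eta b\,(\pi_t-p)-\eta s+\eta\tau\mathbf 1.$$

Adding a multiple of $\mathbf 1$ does not change $L$. Subtracting $\eta s$ cannot increase $L$, because $s\ge0$ and $\langle p,s\rangle=0$. Taylor's formula and (2) therefore give

$$L(l_{t+1})\le L\big(l_t-\eta b(\pi_t-p)\big)\le L(l_t)-\eta b\Big(1-\frac{\eta b}{4}\Big)\|\pi_t-p\|^2.\tag{3}$$

Since $L\ge0$ and $0<\eta b<4$, summing over $t$ shows that $\sum_t\|\pi_t-p\|^2<\infty$. Thus $\pi_t\to p$, which proves item 1.

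**Nesting of the supports.** Let $Q_y(V)=\sum_z\min(a_y,a_z)$. Each $a_z$ is strictly decreasing in $V$, so $Q_y$ is too. The identity $\min(a_y,a_z)=a_z-(a_z-a_y)^+$ gives $Q_y(V)=b-G(a_y)$. For $V<V^\mu$, it follows that

$$\pi^*_{\mu,V}(y)>0\iff a_y>\tau\iff G(a_y)<b\iff Q_y(V)>0.\tag{4}$$

For $V=V^\mu$, an arm in the support has $a_y=a_*$, and so $Q_y(V^\mu)=\sum_z a_z=0$.

Now let $V_2<V_1\le V^\mu$ and $y\in\operatorname{supp}\pi^*_{\mu,V_1}$. Then $Q_y(V_2)>Q_y(V_1)\ge0$, and (4) gives $y\in\operatorname{supp}\pi^*_{\mu,V_2}$.

### A.3 Case $V>V^\mu$

Here $b<0$ and $S=\{y: a_y-a_*+|b|>0\}$. Shift the gradient by the constant $a_*$ and take its largest coordinate:

$$g_t(y)=a_y-a_*+|b|\,\pi_t(y),\qquad m_t=\max_y g_t(y).$$

Clearly $m_t\le|b|$. Evaluating $g_t$ at a maximizer of $a$ shows that $m_t>0$.

**Convergence.** By (1),

$$\pi_{t+1}(y)=\rho_t\,\pi_t(y)\,e^{-\eta(m_t-g_t(y))},\tag{5}$$

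where the normalizing factor satisfies $\rho_t\ge1$ because no exponential exceeds $1$. If $u$ maximizes $g_t$, then $\pi_{t+1}(u)=\rho_t\pi_t(u)$. Since $a_u-a_*\le0$, we obtain

$$m_{t+1}\ge g_{t+1}(u)=a_u-a_*+\rho_t|b|\,\pi_t(u)\ge\rho_t\,g_t(u)=\rho_t\,m_t.\tag{6}$$

Dividing (5) by (6) gives, for every $y$,

$$\frac{\pi_{t+1}(y)}{m_{t+1}}\le e^{-\eta(m_t-g_t(y))}\,\frac{\pi_t(y)}{m_t}.\tag{7}$$

By (6), the bounded sequence $m_t$ is nondecreasing. By (7), the positive sequence $\pi_t(y)/m_t$ is nonincreasing. Both converge, and so does their product $\pi_t(y)$.

**Surviving arms.** Inequality (7) also shows that $\pi_t(z)\to0$ whenever the gap $m_t-g_t(z)$ is bounded below by a positive constant.

If $z\notin S$, then $g_t(z)\le a_z-a_*+|b|\le0$, so its gap is at least $m_t\ge m_0>0$. Every limit is therefore supported in $S$.

If $y\in S$, the increasing affine function $h(x)=a_y-a_*+|b|(2x-1)$ has $h(1)>0$. Take $\pi_0(y)$ close enough to $1$ that $h(\pi_0(y))>0$. For $z\ne y$ we have $g_t(z)\le|b|(1-\pi_t(y))$, and hence

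$$g_t(y)-g_t(z)\ge h(\pi_t(y)).$$

Whenever the right side is positive, $y$ maximizes $g_t$, and (5) gives $\pi_{t+1}(y)\ge\pi_t(y)$. By induction, every $z\ne y$ has gap at least $h(\pi_0(y))$ at all times. Thus $\pi_t\to\delta_y$. This proves item 3 and completes the proof of Theorem 1. $\qquad\blacksquare$

## Appendix B: The boundary learning rate

Theorem 1 and Section 5 leave only the value $\eta b=4$ undecided. Item 1 holds there as well.

Put $v=\pi-p$ and $\pi^\theta(y)\propto\pi(y)e^{-\theta v_y}$. Taylor's formula with integral remainder gives

$$L(l)-L(l-4v)=D(\pi),\qquad D(\pi)=\int_0^4(4-\theta)\Big(\tfrac12\|v\|^2-\operatorname{Var}_{\pi^\theta}(v)\Big)\,d\theta.$$

The function $D$ is continuous on the closed simplex, and its integrand is nonnegative by the variance bound in (2).

Suppose that $D(\pi)=0$. Then the variance bound is an equality for every $\theta\in(0,4)$, which forces $\mathbb E_{\pi^\theta}[v]$ to stay at the midpoint of the range of $v$. The derivative of this mean in $\theta$ is $-\operatorname{Var}_{\pi^\theta}(v)=-\|v\|^2/2$, so $v=0$. Thus $D$ vanishes only at $p$.

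The first inequality in (3) gives $\sum_t D(\pi_t)\le L(l_0)$. Every accumulation point of $(\pi_t)$ is therefore a zero of $D$, and $\pi_t\to p$.
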